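# Bandwidth-Invariant Bias and the Limits of the Multi-Scale Jackknife in Semiparametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-scale jackknife corrects a semiparametric estimator by exploiting the way its bias changes with the bandwidth. This paper constructs an example in which the bias does not change. We study a leave-one-out kernel two-step estimator with $d$ covariates, nuisance functions of Hölder smoothness $s$, a fixed moment function with a cubic Taylor remainder, and a compactly supported polynomial kernel. For every large $n$ there is a distribution under which the bias is *exactly* the same number, of order $n^{-6s/(4s+3d)}$, at all bandwidths below a fixed constant. No jackknife weights can reduce it, however many scales are used. We show that a jackknife with a kernel of order at least $s$ attains this order of bias. The smoothness threshold $s>3d/8$, which corresponds to the sufficient condition of Choi and Yang (2019), is therefore exact for their method. A different estimator of the same parameter is root-$n$ consistent for every $s>d/4$.

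## 1 Introduction

A two-step estimator inherits two main biases from a kernel first step. The smoothing bias grows with the bandwidth $h$. The nonlinear bias, which comes from the variance of the first step, grows as $h$ shrinks. Since both depend on $h$, one can try to cancel them by combining estimates computed at several bandwidths. This idea appears in Schucany and Sommers (1977), Powell, Stock, and Stoker (1989), and Cattaneo, Crump, and Jansson (2013).

Choi and Yang (2019) develop it into a multi-scale jackknife (MSJ) for general moment functions whose quadratic expansion has a cubic remainder. When the first-step bias is of order $h^m$, their Theorem 3 requires $n^2h^{3d}\to\infty$ and $nh^{4m}\to0$. The first requirement is a faster-than-$n^{1/6}$ rate for the stochastic error of the first step. The two are compatible exactly when $3d<8m$. If the nuisance function has $s$ derivatives, one can take $m=s$, and the condition becomes $s>3d/8$.

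There are reasons to suspect that this condition is slack. For smooth integral functionals, the threshold for root-$n$ estimation is $d/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). A two-scale jackknife reaches that threshold for the average density (Cattaneo and Jansson, 2022). Moreover, one is free to add scales, spread them widely, enlarge the weights, or tailor the weights to the moment function.

Our main result shows that none of these changes helps in general. Consider the parameter $\mathbb E[v\,\gamma(x)_+^p]$, where $\gamma$ is a regression function, $v$ is observed, and $p\ge2$ is an integer. The case $p=3$ is that of Choi and Yang. For compactly supported polynomial kernels, we construct distributions in a Hölder ball under which the leave-one-out plug-in estimator satisfies
$$
\mathbb E\,\hat\theta_n(h)-\theta=-\beta_n\quad\text{for all }0<h\le h_0,\qquad \beta_n\asymp n^{-2sp/(4s+pd)}.
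$$
Here $h_0$ is a constant, and the identity has no remainder. Every MSJ estimator built from these bandwidths has the same bias.

Below the threshold, the failure extends to data-driven rules on a bandwidth grid, under a growth restriction on the grid and the weights. It also occurs, along a subsequence and over a polynomial range of bandwidths, at a single distribution that does not depend on the rule. Two upper bounds complete the picture. An MSJ estimator attains the exponent above. For $p\ge3$, an estimator outside the MSJ class is root-$n$ consistent whenever $s>d/4$. Thus, for $p=3$ and $d/4<s<3d/8$, the data determine the parameter at the root-$n$ rate, but no MSJ estimator does.

Several earlier results are related. Cattaneo, Crump, and Jansson (2013) show that their bandwidth conditions for an uncorrected estimator are necessary in some cases. McGrath and Mukherjee (2022) give lower bounds, at given resolutions, for particular estimators of a bilinear functional. Moon et al. (2018) give upper bounds for multi-bandwidth ensembles. The closest lower bounds for a jackknife are those of Jiao and Han (2020), who combine a fixed number of sample sizes in the binomial model, where there is no smoothing bias. The first-step rate $n^{1/(2p)}$ also appears in the theory of $p$-smooth functionals of high-dimensional parameters (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). The lower bounds in that theory apply to all estimators, so they cannot separate the jackknife from other methods. To our knowledge, neither a bandwidth-invariant bias nor the necessity of $3d/8$ for arbitrary combinations of bandwidths has been established before.

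The rest of this paper is organized as follows. Section 2 presents the model and the example. Section 3 derives the consequences for inference and the upper bounds. Section 4 concludes. All proofs are in the appendix.

## 2 Semiparametric Estimators with a Bandwidth-Invariant Bias

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $t_\pm=\max(\pm t,0)$. For $s>0$, put $\bar s=\lceil s\rceil$ and $\underline s=\bar s-1$. The Hölder norm on $\mathbb R^d$ is
$$
\|u\|_s=\max_{|\beta|\le\underline s}\|\partial^\beta u\|_\infty+\max_{|\beta|=\underline s}\ \sup_{x\ne x'}\frac{|\partial^\beta u(x)-\partial^\beta u(x')|}{|x-x'|^{s-\underline s}} .
$$
It satisfies $\|uu'\|_s\le C\|u\|_s\|u'\|_s$.

### 2.1 The model

Let $z_i=(x_i,y_i,v_i)$, $i=1,\dots,n$, be i.i.d. copies of $z=(x,y,v)$.

**Assumption 1 (Model).** The covariate $x$ is uniform on $[0,1]^d$. Given $x$, the variables $y\in\{-1,0,1\}$ and $v\in\{-1,1\}$ are independent. The functions
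$$
\mu(x)=\mathbb E[v\mid x],\qquad \nu(x)=\mathbb E[y^2\mid x],\qquad \gamma(x)=\mathbb E[y\mid x],
$$
extended by zero outside the cube, satisfy $\|\mu\|_s,\|\nu\|_s,\|\gamma_+\|_s,\|\gamma_-\|_s\le1$.

Denote this class of distributions by $\mathcal P_s$. Any triple $(\mu,\nu,\gamma)$ that is supported in the cube, obeys these bounds, and has $|\gamma|\le\nu$ defines a member of $\mathcal P_s$. For an integer $p\ge2$, the parameter and its leave-one-out estimator are
$$
\theta=\int\mu\,\gamma_+^p,\qquad
\hat\theta_n(h)=\frac1n\sum_{i=1}^n v_i\,\hat\gamma_{h,i}(x_i)_+^p,\qquad
\hat\gamma_{h,i}(x)=\frac1{n-1}\sum_{j\ne i}K_h(x-x_j)\,y_j ,
$$
where $K_h=h^{-d}K(\cdot/h)$.

**Assumption 2 (Kernel).** $K$ is bounded, even, supported in $[-1,1]^d$, and integrates to one. Its first marginal $k(u)=\int K(u,u_2,\dots,u_d)\,du_2\cdots du_d$ is a polynomial in $|u|$ on $[-1,1]$.

This covers products of uniform, triangular, Epanechnikov or biweight kernels, and polynomial product kernels of every order. We say that $K$ has *order at least $s$* if $\int u^\beta K(u)\,du=0$ for $1\le|\beta|<s$.

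**Remark 1 (Quadraticity).** For $p=3$, the moment function $v\gamma(x)_+^3-\theta$ has a quadratic expansion in $\gamma$ whose remainder is at most the cube of the perturbation. It therefore satisfies the Quadraticity assumption of Choi and Yang (2019). The model is favorable in other respects. The design is known, the variables are bounded, and there is no boundary or own-observation bias. The bounds on $\gamma_\pm$ also make the representer $p\mu\gamma_+^{p-1}$ of the first derivative as smooth as $\gamma$.

### 2.2 The example

Write $\bar\theta_n(h)=\mathbb E\,\hat\theta_n(h)$ and
$$
\rho=\frac{2sp}{4s+pd},\qquad s^\ast=\frac{pd}{4(p-1)} .
$$
Then $\rho<1/2$ if and only if $s<s^\ast$. For $p=3$ we have $s^\ast=3d/8$.

**Theorem 1 (Bandwidth-invariant bias).** *Let $d\ge1$, $p\ge2$ and $s>0$, and suppose that Assumption 2 holds. There are positive constants $h_0,c,C,n_0$, depending only on $(d,p,s,K)$, with the following property. For every $n\ge n_0$ there are $P_n\in\mathcal P_s$ and $\beta_n\in[cn^{-\rho},Cn^{-\rho}]$ such that, under $P_n$,*
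$$
\bar\theta_n(h)-\theta=-\beta_n\qquad\text{for every }h\in(0,h_0].
$$

The range includes bandwidths so small that almost every kernel window is empty. The kernel may have any order.

The distribution $P_n$ consists of two blocks, placed in disjoint parts of the cube.

In the *noise block*, $\gamma$ takes several constant values at distances of order $\delta$ from zero, and $\mu$ forms a high-order difference across them. This block contributes an amount of order $\delta^p$ to $\theta$. The estimator registers it only when the first-step standard error $(nh^d)^{-1/2}$ is below $\delta$, that is, when $h$ is large enough.

In the *smoothing block*, $\mu$ and $\gamma$ oscillate at a length scale $H$ with amplitude $H^s$. This block contributes an amount of order $H^{2s}$ to $\theta$. The estimator registers it only when $h$ is below $H$.

If $\delta^p=H^{2s}$ and $nH^d\delta^2\asymp1$, both contributions have order $n^{-\rho}$, and one fades in just as the other fades out. The work is to make the two transitions cancel exactly. We compute the profile of the noise block by a contour integral and invert the action of the kernel on that profile. We then realize the inverse as a cross-correlation of two bounded functions. Two ingredients are borrowed: moment matching around a kink (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011), and the complementary sequences of Golay (1961).

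## 3 Limits of Bias-Robust Inference

### 3.1 Multi-scale jackknife

An MSJ estimator is
$$
\hat\theta_n^w=\sum_{q=1}^Q w_q\hat\theta_n(h_q),\qquad \sum_{q=1}^Qw_q=1,
$$
with nonrandom weights and bandwidths. These, and the number $Q$, may depend on $n$ in any way.

We also allow choices made from the data. Given a nonrandom grid $h_1,\dots,h_{Q_n}$ and a number $W_n\ge1$, call a statistic $\tilde\theta_n$ an *extrapolation rule* if
$$
|\tilde\theta_n-\hat\theta_n(h_1)|\le W_n\max_{q}|\hat\theta_n(h_q)-\hat\theta_n(h_1)| .
$$
Every data-driven selection from the grid is such a rule, with $W_n=1$. So is the jackknife with data-driven weights satisfying $\sum_q|w_q|\le W_n$.

**Corollary 2 (Lower bounds).** *Let $P_n$, $\beta_n$ and $h_0$ be as in Theorem 1.*

*(i) Every MSJ estimator with bandwidths in $(0,h_0]$ has bias exactly $-\beta_n$ under $P_n$.*

*(ii) Let $s<s^\ast$. Let $\tilde\theta_n$ be an extrapolation rule with grid in $[n^{-1/d},h_0]$ and $W_n\sqrt{Q_n}=o(n^{1/2-\rho})$. Then $(\tilde\theta_n-\theta)/\beta_n\to-1$ in $P_n$-probability. Consequently, any interval that contains $\tilde\theta_n$ and has length $O_{\mathbb P}(n^{-1/2})$ has coverage tending to zero.*

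Part (i) places no restriction on the size of the weights. They may even be chosen with full knowledge of $P_n$.

The limit theorems of Choi and Yang concern a fixed distribution, whereas $P_n$ changes with $n$. The next result shows that this distinction does not rescue the method. For $0<\kappa<1/(2d)$, let $\mathcal H_n(\kappa)=[n^{-1/d+\kappa},\,n^{-\kappa}]$.

**Theorem 3 (A fixed distribution).** *Suppose that Assumption 2 holds and $s<s^\ast$, and fix $0<\kappa<1/(2d)$. There are $P\in\mathcal P_s$, an infinite set $\mathcal N$ of sample sizes, and numbers $\beta_n\ge n^{-\rho}/\log n$ such that, under $P$,*
$$
\sup_{h\in\mathcal H_n(\kappa)}|\bar\theta_n(h)-\theta+\beta_n|\le C/n\qquad\text{for all }n\in\mathcal N .
$$
*For every extrapolation rule with grid in $\mathcal H_n(\kappa)$ and $W_n\sqrt{Q_n}=o(n^{1/2-\rho}/\log n)$, we have $\sqrt n(\tilde\theta_n-\theta)\to-\infty$ in $P$-probability along $\mathcal N$.*

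The noise block alone shows that the $n^{1/6}$ requirement is also needed, however smooth the nuisance functions are.

**Proposition 4 (The first-step rate).** *Suppose that Assumption 2 holds, and fix $s>0$ and $W\ge1$. There are $c,h_0>0$ such that, for all large $n$, every MSJ estimator with $\sum_q|w_q|\le W$ and $\bar h=\max_qh_q\in[n^{-1/d},h_0]$ satisfies*
$$
\sup_{P\in\mathcal P_s}|\mathbb E\,\hat\theta_n^w-\theta|\ge c\,(n\bar h^d)^{-p/2}.
$$

For $p=3$ and bounded weights, a uniformly root-$n$ negligible bias thus requires $n^2\bar h^{3d}\to\infty$.

### 3.2 Sharpness

The exponent in Theorem 1 cannot be improved. The bias expansion behind the next result extends, to products of several functions, the doubling of smoothness used by Giné and Nickl (2008) and Cattaneo and Jansson (2022).

**Theorem 5 (Matching upper bound).** *Suppose that Assumption 2 holds and that $K$ has order at least $s$. There are $Q$ and weights $w_q$, depending only on $(d,p,s)$, such that the MSJ estimator with $h_q=2^{-q}n^{-p/(4s+pd)}$ satisfies, uniformly over $\mathcal P_s$,*
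$$
\mathbb E\,\hat\theta_n^w-\theta=O(n^{-\rho}+n^{-1}),\qquad \operatorname{Var}(\hat\theta_n^w)=O(n^{-1}).
$$
*If $s>s^\ast$, then for each $P\in\mathcal P_s$,*
$$
\sqrt n(\hat\theta_n^w-\theta)\xrightarrow{\ \mathscr L\ }\mathcal N\Big(0,\operatorname{Var}\big[v\gamma(x)_+^p+p\,\mu(x)\gamma(x)_+^{p-1}y\big]\Big).
$$

Under these assumptions, Corollary 2 and Theorem 5 give, for $s\le s^\ast$,
$$
\inf_{Q,\ w,\ h_q\le h_0}\ \sup_{P\in\mathcal P_s}\big(\mathbb E|\hat\theta_n^w-\theta|^2\big)^{1/2}\asymp n^{-2sp/(4s+pd)} .
$$
Some MSJ estimator has a uniformly root-$n$ negligible bias if and only if $s>s^\ast$.

### 3.3 Beyond the jackknife

The obstruction belongs to the method. To see this, we use the classical device of expanding the functional around a pilot estimate (Birgé and Massart, 1995; Laurent, 1996; Robins et al., 2008).

**Theorem 6 (Root-$n$ estimation).** *If $p\ge3$ and $s>d/4$, there is an estimator $\check\theta_n$ with $\sup_{P\in\mathcal P_s}\mathbb E|\check\theta_n-\theta|^2\le C/n$.*

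This estimator locates $\gamma$ relative to the kink with a large bandwidth and resolves oscillations with a small one. Both bandwidths enter the same summand, which never happens in an MSJ estimator.

**Example (Three covariates).** Let $d=3$ and $p=3$, let the nuisance functions be Lipschitz ($s=1$), and use the product Epanechnikov kernel. The parameter can be estimated at the rate $n^{-1/2}$. The best worst-case rate of an MSJ estimator with bandwidths in $(0,h_0]$ is $n^{-6/13}$.

## 4 Conclusion

The smoothing bias and the nonlinear bias of a two-step estimator can add up to a nonzero constant over a whole range of bandwidths. Under a cubic remainder, this makes $3d/8$ the exact smoothness threshold of the multi-scale jackknife, although root-$n$ estimation remains possible above $d/4$.

The example relies on the finite smoothness of the moment function, and it does not apply to infinitely differentiable ones. It does not cover the Gaussian kernel or the analytical bias correction of Choi and Yang (2019). We have not tried to make its constants large, and we make no claim about the size of the bias at customary sample sizes.

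## Appendix A: Proofs

Put $N=n-1$, $(N)_j=N(N-1)\cdots(N-j+1)$ and $a_N=(N)_p/N^p$. Then $0\le1-a_N\le p^2/N$. Let $\hat\gamma_h$ be the kernel estimator based on $N$ observations, so that
$$
\bar\theta_n(h)=\int\mu(x)\,\mathbb E\big[\hat\gamma_h(x)_+^p\big]\,dx .
$$
For a function of one positive variable, $D$ denotes the operator $t\,d/dt$. We use twice the identity
$$
t_+^p+(-1)^p(-t)_+^p=t^p. \tag{A.1}
$$

### A.1 The noise profile

Let $U$ be uniform on $[-1,1]^d$ and let $Z=2^dK(U)$. Then $Z$ is bounded and $\mathbb EZ=1$. Let $Y=\pm1$ be independent of $Z$, with mean $\tau$. Let $S$ be a sum of $N$ independent variables, each equal to a copy of $ZY$ with probability $\lambda/N$ and to zero otherwise. Put $\Psi(\lambda,\tau)=\mathbb ES_+^p$.

If $\nu\equiv\nu_0>0$ and $\gamma\equiv\nu_0\tau$ on $x+[-h,h]^d$, then
$$
\hat\gamma_h(x)\overset{d}{=}\nu_0S/\lambda,\qquad \lambda=N\nu_0(2h)^d. \tag{A.2}
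$$

Fix an integer $L>2p$. Choose real numbers $c_l$, for $l\in\{-L,\dots,-1\}\cup\{1,\dots,p+1\}$, such that
$$
\sum_{l>0}c_ll^j=\mathbb 1\{j=p\}\quad(0\le j\le p),\qquad \sum_lc_ll^j=0\quad(0\le j<L). \tag{A.3}
$$
These are two successive Vandermonde systems, one for the positive indices and one for the negative indices. Define
$$
M(\omega)=M_{N,\delta}(\omega)=\delta^p\omega^{-p}\sum_lc_l\,\Psi(\omega/\delta^2,\,l\delta).
$$

**Lemma A.1.** *There are positive constants $\delta_0,\epsilon_0,c,C_r$, not depending on $N$ or $\delta$, such that for $r\ge0$, $0<\delta\le\delta_0$, $N\ge2(L+r)$ and $0<\omega\le\epsilon_0N\delta^2$,*
$$
|D^rM(\omega)|\le C_r\,\omega^{L/2-p}\quad(\omega\le1),\qquad |D^r(M-a_N)(\omega)|\le C_r\,e^{-c\omega}\quad(\omega\ge1).
$$
*Moreover, $M$ is a polynomial in $\omega$.*

*Proof.* Put $\lambda=\omega/\delta^2$ and $\psi(\zeta,\tau)=\mathbb Ee^{\zeta ZY}-1$. Laplace inversion of $t_+^p$ gives, for any $\sigma>0$,
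$$
\Psi(\lambda,\tau)=\frac{p!}{2\pi \mathrm i}\int_{\operatorname{Re}\zeta=\sigma}\Big(1+\frac{\lambda\psi(\zeta,\tau)}N\Big)^N\frac{d\zeta}{\zeta^{p+1}} . \tag{A.4}
$$
In particular, $\Psi$ is a polynomial in $(\lambda,\tau)$.

We take $\zeta=\sigma+\mathrm it$ with $\sigma=c_0\delta$, and we consider $|\tau|\le L\delta\le1/2$. The integral of $|\zeta|^{-p-1}$ along this line is $C\delta^{-p}$. Since $\psi(\sigma,\tau)=\sigma\tau+O(\sigma^2)$, a small enough constant $c_0$ gives
$$
|\psi(\sigma,\tau)|\le C\delta^2,\qquad\text{and}\qquad \psi(\sigma,\tau)\le-c_0\delta^2/2\ \text{ when }\tau\le-\delta .
$$
Take $\delta_0$ so small that $1/2\le e^{\sigma ZY}\le2$. Put $V=\mathbb E[1-\cos tZ]\in[0,2]$, and note that $\mathbb E\sin^2tZ\le2V$. We have
$$
\begin{aligned}
\operatorname{Re}\psi&=\psi(\sigma,\tau)-\mathbb E\big[e^{\sigma ZY}(1-\cos tZ)\big],\\
\operatorname{Im}\psi&=\mathbb E\big[\sin(tZ)(\sinh\sigma Z+\tau\cosh\sigma Z)\big],\\
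\partial_\tau\psi&=\mathbb E\sinh\zeta Z .
\end{aligned}
$$
Hence
$$
\operatorname{Re}\psi\le\psi(\sigma,\tau)-V/2,\qquad|\psi|\le C(\delta^2+V),\qquad|\partial_\tau\psi|\le C(\delta+\sqrt V).
$$
Now expand $|1+\lambda\psi/N|^2$, and use $|\psi|^2\le C(\delta^2+V)$ and $\lambda/N\le\epsilon_0$. If $\epsilon_0$ is small enough, then for $N/2\le N'\le N$,
$$
|1+\lambda\psi/N|^{N'}\le
\begin{cases}
e^{C\omega-c\lambda V}&\text{for all }|\tau|\le L\delta,\\
e^{-c(\omega+\lambda V)}&\text{if in addition }\tau\le-\delta .
\end{cases}
\tag{A.5}
$$

*The case $\omega\le1$.* Since $\psi$ is affine in $\tau$,
$$
\partial_\tau^L(1+\lambda\psi/N)^N=(N)_LN^{-L}(\lambda\partial_\tau\psi)^L(1+\lambda\psi/N)^{N-L}.
$$
Apply $D^r$ in $\lambda$. By (A.5), the result is bounded in modulus by
$$
C\lambda^{L/2}\big(1+\sqrt{\lambda V}\big)^L(1+\lambda V)^re^{-c\lambda V}\le C\lambda^{L/2}.
$$
Thus $|D^r\partial_\tau^L\Psi|\le C\lambda^{L/2}\delta^{-p}$. Taylor's formula in $\tau$ and the second part of (A.3) give
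$$
\Big|\sum_lc_lD^r\Psi(\lambda,l\delta)\Big|\le C\delta^L\lambda^{L/2}\delta^{-p}=C\omega^{L/2}\delta^{-p}.
$$
This proves the first bound. It also shows that $M$, which is $\omega^{-p}$ times a polynomial, is itself a polynomial.

*The case $\omega\ge1$.* For $1\le l\le L$, (A.4) and the second line of (A.5) give $|D^r\Psi(\lambda,-l\delta)|\le C\delta^{-p}e^{-c\omega}$. By (A.1),
$$
\Psi(\lambda,\tau)=\mathbb E_\tau S^p-(-1)^p\Psi(\lambda,-\tau).
$$
The moment $\mathbb E_\tau S^p$ is a polynomial in $\tau$ of degree $p$ with leading coefficient $a_N\lambda^p$. By (A.3),
$$
\sum_{l>0}c_l\,\mathbb E_{l\delta}S^p=a_N(\lambda\delta)^p=a_N\omega^p\delta^{-p}.
$$
This contributes exactly $a_N$ to $M$. Every other term is evaluated at some $\tau\le-\delta$, and the second bound follows. ∎

### A.2 Inverting the kernel

Define $\mathcal KF(t)=\int k(u)F(t|u|)\,du$. A higher-order kernel annihilates some powers of $t$, so $\mathcal K$ need not be invertible. It can, however, be inverted up to a finite combination of dilations.

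**Lemma A.2.** *There are $b>1$, integers $J,J'\ge0$, real numbers $e_0,\dots,e_J$ with sum one, and a linear map $\mathcal T$ on real polynomials, all depending only on $k$, such that $\mathcal T1=1$,*
$$
\mathcal K\mathcal TF(t)=\sum_{j=0}^Je_jF(t/b^j),\qquad
|D^r\mathcal TF(t)|\le C\max_{i\le r+J'}\ \sup_{t/b^J\le t'\le t}|D^iF(t')|\quad(t>0).
$$

*Proof.* Write $k(u)=\sum_ik_i|u|^i$ on $[-1,1]$. For $\zeta\ge0$, the operator $\mathcal K$ multiplies $t^\zeta$ by
$$
\sum_i\frac{2k_i}{\zeta+i+1}=\frac{\mathsf A(\zeta)}{\mathsf B(\zeta)},
$$
where $\mathsf B(\zeta)=\prod_i(\zeta+i+1)$ and $\mathsf A$ is a real polynomial. The ratio equals one at $\zeta=0$. Hence the roots $\zeta_1,\dots,\zeta_J$ of $\mathsf A$, listed with multiplicity, are nonzero. Choose $b>1$ with $b^{-\zeta_i}\ne1$ for all $i$, and define the $e_j$ by
$$
E(\zeta)=\prod_{i=1}^J\frac{b^{-\zeta}-b^{-\zeta_i}}{1-b^{-\zeta_i}}=\sum_{j=0}^Je_jb^{-j\zeta}.
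$$
They are real because the roots are closed under conjugation. They sum to $E(0)=1$.

The operator $I_iF(t)=\int_1^bF(t/u)\,u^{\zeta_i-1}\,du$ multiplies $t^\zeta$ by $-b^{\zeta_i}(b^{-\zeta}-b^{-\zeta_i})/(\zeta-\zeta_i)$. So a constant multiple $\mathcal T$ of $\mathsf B(D)I_1\cdots I_J$ multiplies $t^\zeta$ by the entire function $E\mathsf B/\mathsf A$. This function is real on the real line and equals one at zero. It follows that $\mathcal K\mathcal T$ multiplies $t^\zeta$ by $E(\zeta)$, which proves the identity. The bound holds with $J'=\deg\mathsf B$, because $D$ commutes with each $I_i$. ∎

### A.3 Proof of Theorem 1

We prove a local version, which is also needed for Theorem 3.

**Lemma A.3.** *Let $\mathcal U\subset(0,1)^d$ be an open cube, and let $B\in(0,1]$ and $\Lambda_0>0$. There are $h_0,c,C>0$ such that, for every large $n$, there are a number $\Theta\in[cn^{-\rho},Cn^{-\rho}]$ and a triple $(\mu,\nu,\gamma)$ supported in $\mathcal U$ with the following properties.*

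*(a) We have $|\gamma|\le\nu$, the four norms in Assumption 1 are at most $B$, and $\operatorname{supp}\mu+[-h_0,h_0]^d\subset\mathcal U$.*

*(b) We have $\theta=2\Theta$, and $\bar\theta_n(h)=a_N\Theta$ for all $0<h\le h_0$.*

*(c) If the triple is held fixed and the sample size $n'$ tends to infinity, then for each $0<\kappa<1/(2d)$,*
$$
\sup_{h\in\mathcal H_{n'}(\kappa)}|\bar\theta_{n'}(h)-2a_{n'-1}\Theta|=O\big((n')^{-\kappa\Lambda_0}\big).
$$

Theorem 1 follows on taking $\mathcal U=(0,1)^d$, $B=\Lambda_0=1$ and $\beta_n=(2-a_N)\Theta$.

*Proof.* Choose $L$ so that $\Lambda:=d(L/2-p)>\max(\Lambda_0,3\bar s+2)$.

*Step 1: cells and scales.* Choose $\eta\le1/2$ so small that $\mathcal U$ contains $(J+1)(L+p+1)+4(p+1)^2$ disjoint closed cubes of side $6\eta$. Put $h_0=\eta/4$. Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to one on $[-2\eta,2\eta]^d$ and supported in $(-3\eta,3\eta)^d$. Let $\chi_1$ be a smooth function on $\mathbb R$, supported in $[-\eta,\eta]$, with integral one. Put $\chi(x)=\prod_{i=1}^d\chi_1(x^{(i)})$, where $x^{(i)}$ is the $i$th coordinate.

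Suppose that $\mu_1$ is supported in $[-\eta,\eta]^d$, that $\nu_1$ is a constant, and that $\gamma_1$ has constant sign with $|\gamma_1|\le\nu_1$. The *cell* $[\mu_1,\nu_1,\gamma_1]$ is the triple $(\mu_1,\chi_0\nu_1,\chi_0\gamma_1)$, translated into a cube of its own. Our triple is a sum of cells. For $h\le\eta$, a kernel window centered in the support of $\mu_1$ stays in the region where $\chi_0=1$. Therefore $\theta$ and $\bar\theta_n(h)$ are sums of contributions from the cells, each computed without the cutoff.

Let $\epsilon\le\min(\epsilon_0,1)$ be a small constant, to be fixed in Step 6. Define $H$ and $\delta$ by
$$
\delta^p=H^{2s},\qquad N\epsilon(2H)^d\delta^2=1 .
$$
Then $H\to0$, $\delta\to0$ and $H^{2s}\asymp n^{-\rho}$. Let $T$ be the largest power of two with $TH\le\eta/2$, so that $TH>\eta/4$. Put
$$
\epsilon'=\frac{\epsilon}{2p+2},\qquad\Theta=2TH\,\epsilon^2(\epsilon')^pH^{2s}\asymp n^{-\rho}.
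$$
In Steps 2–6, the constants $C$ and $c$ do not depend on $n$ or $\epsilon$.

*Step 2: the noise block.* For $0\le j\le J$, put $\nu_j=\epsilon b^{-jd}$. For each $j$ and each index $l$ in (A.3), include the cell
$$
\big[\,\Theta e_jc_l(\nu_j\delta)^{-p}\chi,\ \ \nu_j,\ \ \nu_jl\delta\,\big].
$$
By (A.3), these cells contribute $\Theta\sum_je_j\sum_{l>0}c_ll^p=\Theta$ to $\theta$. By (A.2), they contribute
$$
\Theta\sum_je_jM\big(N\nu_j(2h)^d\delta^2\big)=\Theta\sum_je_jM\big((h/(Hb^j))^d\big) \tag{A.6}
$$
to $\bar\theta_n(h)$.

*Step 3: the profile that complements (A.6).* Let $F(t)=a_N-M(t^d)$ and $R_0=\mathcal TF$. Both are polynomials. Lemma A.1 applies for $0<t\le\eta/H$, because there $\lambda/N=\epsilon(2tH)^d\le\epsilon_0$. Lemmas A.1 and A.2 give, for each fixed $r$ and large $n$,
$$
|D^r(R_0-a_N)(t)|\le Ct^\Lambda\quad(t\le1),\qquad|D^rR_0(t)|\le Ce^{-ct}\quad(1\le t\le\eta/H).
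$$
Let $\chi_2$ be smooth and even, equal to one on $[-\eta/4,\eta/4]$ and supported in $[-\eta/2,\eta/2]$. Put
$$
R(t)=a_N^{-1}R_0(|t|)\,\chi_2(Ht),\qquad t\in\mathbb R .
$$
For $r\ge1$, the operator $t^r(d/dt)^r$ is a combination of $D,\dots,D^r$. Since $\Lambda>3\bar s+2$, the function $R$ has $3\bar s+2$ continuous derivatives on $\mathbb R$. These derivatives, and $R$ itself, are bounded by $Ce^{-c|t|}$. Moreover, $R(t)=1+O(|t|^\Lambda)$ near zero. For $h\le h_0$, Lemma A.2 gives
$$
a_N\,\mathcal KR(h/H)=\sum_je_jF\big(h/(Hb^j)\big)=a_N-\sum_je_jM\big((h/(Hb^j))^d\big). \tag{A.7}
$$

*Step 4: writing $R$ as a cross-correlation.* There are sequences $G^1,G^2\in\{-1,1\}^T$, indexed by $0,\dots,T-1$ and extended by zero, such that
$$
\sum_{\iota=1}^2\sum_iG_i^\iota G_{i+j}^\iota=2T\,\mathbb 1\{j=0\}\qquad\text{for all integers }j .
$$
To construct them, start from $G^1=G^2=(1)$. Repeatedly replace the pair by the concatenations $(G^1,G^2)$ and $(G^1,-G^2)$. The cross terms cancel at each stage.

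Let $\Gamma$ be the $(\bar s+1)$-fold convolution of $e^{-|t|}/2$ with itself. It is even and of class $C^{2\bar s}$, and its derivatives up to that order decay exponentially. Put $\tilde R=(1-d^2/dt^2)^{\bar s+1}R$, so that $\Gamma*\tilde R=R$. Define
$$
f_\iota(t)=\sum_iG_i^\iota\,\tilde R(t/H-i),\qquad\tilde f_\iota(t)=\sum_iG_i^\iota\,\Gamma(t/H-i).
$$
The function $f_\iota$ is supported in $[-\eta,\eta]$. By exponential decay, the $r$th derivatives of $f_\iota$ and $\tilde f_\iota$ are bounded by $CH^{-r}$ for $r\le\bar s$. Hence $\|H^sf_\iota\|_s\le C$ and $\|H^s\tilde f_\iota\|_s\le C$. Furthermore,
$$
\sum_\iota\int f_\iota(t')\tilde f_\iota(t'-t)\,dt'=H\sum_\iota\sum_{i,i'}G_i^\iota G_{i'}^\iota\,R(t/H+i'-i)=2TH\,R(t/H).
$$
Put
$$
\mu_\iota(x)=\epsilon H^sf_\iota(x^{(1)})\prod_{i\ge2}\chi_1(x^{(i)}),\qquad\phi_\iota(x)=\epsilon H^s\tilde f_\iota(x^{(1)}).
$$
Then
$$
(\epsilon')^p\sum_\iota\int\mu_\iota\phi_\iota=\Theta,\qquad(\epsilon')^p\sum_\iota\int\mu_\iota\,(K_h*\phi_\iota)=\Theta\,\mathcal KR(h/H). \tag{A.8}
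$$

*Step 5: the smoothing block.* We now combine cells so that the nonlinear estimator has exactly the bilinear mean in (A.8). Solve a Vandermonde system to find $\tilde c_0,\dots,\tilde c_p$ with $\sum_i\tilde c_i(1+it)^p=t$ for all $t$. Let $u_{\iota,i}=\epsilon'(1+i\phi_\iota)$. For large $n$, we have $\epsilon'/2\le u_{\iota,i}\le3\epsilon'/2$. For $\iota\in\{1,2\}$, $0\le i\le p$, $1\le l\le p+1$ and both signs, include the cell
$$
\big[\,(\pm1)^pc_l\tilde c_i\,\mu_\iota,\ \ \epsilon,\ \ \pm l\,u_{\iota,i}\,\big].
$$

Fix $\iota$ and $i$. Changing the sign of $\gamma$ changes the law of $\hat\gamma_h(x)$ to that of $-\hat\gamma_h(x)$. By (A.1), the two signs together therefore produce $\mathbb E[\hat\gamma_h(x)^p]$, evaluated at $\nu=\epsilon$ and $\gamma=lu_{\iota,i}$.

The conditional moments of $y$ are $lu_{\iota,i}$ at odd orders and $\epsilon$ at positive even orders. So $\mathbb E[\hat\gamma_h(x)^p]$ is a polynomial in $l$ of degree at most $p$. The power $l^p$ arises only from products over $p$ distinct observations. Its coefficient is $a_N(K_h*u_{\iota,i})(x)^p$.

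By (A.3), summing over $l$ leaves only this coefficient. Summing over $i$ then leaves $a_N(\epsilon')^p(K_h*\phi_\iota)(x)$. By (A.8), the block contributes
$$
a_N\Theta\,\mathcal KR(h/H) \tag{A.9}
$$
to $\bar\theta_n(h)$. Only the cells with the positive sign contribute to $\theta$, and the same two summations show that they contribute $\Theta$.

*Step 6: conclusion.* Each cell satisfies $|\gamma_1|\le\nu_1$ for large $n$. Since $\Theta(\nu_j\delta)^{-p}\le C\epsilon^2$, all four norms are at most $C\epsilon$. Here we use that $\gamma$ has constant sign in each cell. Choosing $\epsilon$ small proves (a). Adding (A.6) and (A.9) and using (A.7) proves (b).

For (c), keep the triple fixed and put $N'=n'-1$. The computation in Step 5 is valid at any sample size. So the smoothing block contributes $a_{N'}\Theta\,\mathcal KR(h/H)=a_{N'}\Theta+O(h^\Lambda)$. The noise block contributes
$$
\Theta\sum_je_jM_{N',\delta}\big(N'\nu_j(2h)^d\delta^2\big).
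$$
On $\mathcal H_{n'}(\kappa)$, each argument is at least a constant times $(n')^{\kappa d}$. By Lemma A.1, this contribution is $a_{N'}\Theta$ up to an error smaller than any power of $1/n'$. ∎

### A.4 Variance and bias of the plug-in estimator

For Theorem 6 we need slightly more general moment functions. Let $r\ge2$ be an integer. Say that $\varphi(x,t)$ is *$r$-regular* if the following hold with a common constant.

- The derivatives of $\varphi(x,\cdot)$ of orders $0,\dots,r-1$ are bounded at zero, and the last of them is Lipschitz.
- The functions $\alpha_j(x)=\mu(x)\,\partial_t^j\varphi(x,\gamma(x))/j!$ have bounded norms $\|\alpha_j\|_s$ for $j<r$.

Under Assumption 1, $\varphi=t_+^p$ is $p$-regular, with $\alpha_j=\binom pj\mu\gamma_+^{p-j}$. Put
$$
\hat\theta_n^\varphi(h)=\frac1n\sum_iv_i\varphi(x_i,\hat\gamma_{h,i}(x_i)),\qquad\theta^\varphi=\int\alpha_0,\qquad\ell(z)=v\varphi(x,\gamma(x))+\alpha_1(x)y .
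$$
In this subsection $n^{-1/d}\le h\le1$, and all bounds are uniform over $\mathcal P_s$. Rosenthal's inequality gives, for every fixed $j\ge2$ and all $x$,
$$
\mathbb E|\hat\gamma_h(x)-K_h*\gamma(x)|^j\le C_j(nh^d)^{-j/2}. \tag{A.10}
$$

**Lemma A.4.** *Let $\varphi$ be $r$-regular, and put $\Delta=h^{\min(s,1)}+(nh^d)^{-1/2}$. Then*
$$
\operatorname{Var}\Big(\hat\theta_n^\varphi(h)-\frac1n\sum_i\ell(z_i)\Big)\le C\Delta^2/n .
$$
*In particular, $\operatorname{Var}\hat\theta_n^\varphi(h)\le C/n$.*

*Proof.* Let $X$ be the variable whose variance is to be bounded. Let $X'$ be obtained by deleting $z_1$ from every sum, keeping the normalizations. Since $X$ is symmetric and $X'$ does not depend on $z_1$, the Efron–Stein inequality gives $\operatorname{Var}X\le n\,\mathbb E(X-X')^2$ (Boucheron, Lugosi, and Massart, 2013, Section 3.1).

Put $K_i=K_h(x_i-x_1)$ and $\varphi'=\partial_t\varphi$. Then
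$$
\begin{aligned}
n(X-X')={}&v_1\big[\varphi(x_1,\hat\gamma_{h,1}(x_1))-\varphi(x_1,\gamma(x_1))\big]\\
&+y_1\Big[\frac1N\sum_{i\ge2}K_iv_i\varphi'(x_i,\gamma(x_i))-\alpha_1(x_1)\Big]+\frac{y_1}N\sum_{i\ge2}K_iv_i\xi_i .
\end{aligned}
$$
Here $\xi_i$ is the average of $\varphi'(x_i,\cdot)-\varphi'(x_i,\gamma(x_i))$ over the segment between the values of $\hat\gamma_{h,i}(x_i)$ with and without $z_1$. This segment has length at most $C/(nh^d)$.

The functions $\varphi$ and $\varphi'$ are locally Lipschitz in $t$, with polynomially growing constants. By (A.10), the first term has second moment $O(\Delta^2)$, and $\mathbb E[\xi_2^4\mid x_1,x_2]\le C\Delta^4$.

Given $z_1$, the average in the second term has mean $K_h*\alpha_1(x_1)$ and variance $O(1/(nh^d))$. So this term also has second moment $O(\Delta^2)$.

For the third term, put $\bar K=N^{-1}\sum_{i\ge2}|K_i|$. Then $\mathbb E[\bar K^2\mid x_1,x_2]\le C$. Two applications of the Cauchy–Schwarz inequality bound the second moment of the term by
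$$
\mathbb E\big[|K_2|\,\bar K\xi_2^2\big]\le C\Delta^2\,\mathbb E|K_2|\le C\Delta^2 .\qquad∎
$$

**Lemma A.5.** *Let $u_0,\dots,u_j$ have bounded norms $\|\cdot\|_s$, with $u_0$ supported in $[0,1]^d$. Let $K^{(1)},\dots,K^{(j)}$ be bounded, even, and supported in $[-1,1]^d$. Then, with bounded coefficients $C_a$ that do not depend on $h$,*
$$
\int u_0\prod_{i=1}^j\big(K^{(i)}_h*u_i\big)=\sum_{a=0}^{\underline s}C_ah^{2a}+O(h^{2s}),\qquad C_0=\Big(\prod_{i=1}^j\int K^{(i)}\Big)\int\prod_{i=0}^ju_i .
$$

*Proof.* By mollification we may assume that the $u_i$ are smooth, since our bounds use only their Hölder norms. Put $t_0=0$, fix $t_1,\dots,t_j\in[-1,1]^d$, and let $I(h)=\int\prod_{i=0}^ju_i(x-ht_i)\,dx$. Since the kernels are even, it suffices to expand the even part of $I$ and then integrate over the $t_i$.

Differentiate $I$ at most $2\underline s$ times. In each resulting term, at most one factor carries more than $\underline s$ derivatives. Integration by parts moves the excess to the other factors, which then carry at most $\underline s$ derivatives in total. Thus these derivatives of $I$ are bounded. In particular, $I^{(2\underline s)}$ is a bounded combination of integrals
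$$
\tilde I(h)=\int\prod_i\tilde u_i(x-ht_i)\,dx,
$$
where each $\tilde u_i$ is bounded and Hölder of order $s'=s-\underline s$, and $\tilde u_0$ has bounded support.

In $\tilde I(h)+\tilde I(-h)-2\tilde I(0)$, write each factor as its value at $h=0$ plus an increment. Terms with two or more increments are $O(|h|^{2s'})$. With $\Pi_i=\prod_{i'\ne i}\tilde u_{i'}$, the terms with only the $i$th increment add up to
$$
-\int\big[\Pi_i(x+ht_i)-\Pi_i(x)\big]\big[\tilde u_i(x+ht_i)-\tilde u_i(x)\big]\,dx=O(|h|^{2s'}).
$$
Taylor's formula for the even part of $I$ therefore has a remainder of order $h^{2\underline s+2s'}=h^{2s}$. ∎

**Lemma A.6.** *Let $K$ have order at least $s$, and let $\varphi$ be $r$-regular. There are $Q$ and weights $w_q$ with sum one, depending only on $(d,r,s)$, such that for $h_q=2^{-q}n^{-r/(4s+rd)}$,*
$$
\sum_qw_q\,\mathbb E\,\hat\theta_n^\varphi(h_q)-\theta^\varphi=O\big(n^{-2sr/(4s+rd)}+n^{-1}\big).
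$$

*Proof.* We have $|K_h*\gamma-\gamma|\le Ch^s$. Taylor's formula and (A.10) give
$$
\mathbb E\,\hat\theta_n^\varphi(h)=\sum_{j<r}\int\alpha_j\,\mathbb E(\hat\gamma_h-\gamma)^j+O\big(h^{2s}+(nh^d)^{-r/2}\big).
$$
Expand $(\hat\gamma_h-\gamma)^j$ by the binomial formula. In $\mathbb E\,\hat\gamma_h^i$, group the terms according to which observation indices coincide. A partition with blocks of sizes $i_1,\dots,i_m$ contributes
$$
\big(1+O(n^{-1})\big)\,(Nh^d)^{-(i-m)}\prod_{l=1}^m\big((K^{i_l})_h*u_l\big),
$$
where $u_l=\gamma$ if $i_l$ is odd and $u_l=\nu$ if $i_l$ is even. Lemma A.5 now yields
$$
\mathbb E\,\hat\theta_n^\varphi(h)=\sum_{a=0}^{\underline s}\sum_{a'=0}^{r-2}C_{a,a'}\,N^{-a'}h^{2a-da'}+O\big(h^{2s}+(nh^d)^{-r/2}+n^{-1}\big),
$$
with bounded coefficients that do not depend on $h$. The coefficient $C_{0,0}$ is obtained by replacing $\hat\gamma_h$ with $\gamma$, so it equals $\theta^\varphi$.

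Let $Q$ be the number of distinct exponents $e=2a-da'$. Solve the Vandermonde system $\sum_qw_q2^{-qe}=\mathbb 1\{e=0\}$. The weights remove all terms with $e\ne0$. Apart from $C_{0,0}$, every term with $e=0$ has $a'\ge1$ and is $O(n^{-1})$. At the stated bandwidths, $h_q^{2s}$ and $(nh_q^d)^{-r/2}$ both have order $n^{-2sr/(4s+rd)}$. ∎

### A.5 Proof of Corollary 2, Theorem 3 and Proposition 4

*Corollary 2.* Part (i) follows from Theorem 1 and $\sum_qw_q=1$. For part (ii), Lemma A.4 gives
$$
\max_q|\hat\theta_n(h_q)-\bar\theta_n(h_q)|=O_{\mathbb P}\big(\sqrt{Q_n/n}\big).
$$
By the definition of an extrapolation rule,
$$
|\tilde\theta_n-\theta+\beta_n|\le(1+2W_n)\max_q|\hat\theta_n(h_q)-\theta+\beta_n|. \tag{A.11}
$$
The right-hand side is $O_{\mathbb P}(W_n\sqrt{Q_n/n})=o_{\mathbb P}(\beta_n)$. The coverage statement follows because $\sqrt n\beta_n\to\infty$. ∎

*Theorem 3.* Take disjoint open cubes $\mathcal U_1,\mathcal U_2,\dots$ in $(0,1)^d$, and put $\Lambda_0=2/\kappa$ and $n_0=1$. We construct sample sizes $n_j$ and triples inductively.

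At stage $j$, apply Lemma A.3 to $\mathcal U_j$ with $B_j=2^{-j}/n_{j-1}$. Choose $n_j>n_{j-1}$ so large that the lemma applies and the following hold.

- The resulting $\Theta_j$ is at least $n_j^{-\rho}/\log n_j$.
- The number $n_j^{-\kappa}$ is below the constants $h_0$ of stages $1,\dots,j$.
- The errors in part (c) for the first $j-1$ triples, evaluated at $n'=n_j$, sum to at most $1/n_j$.

Let $P$ correspond to the sum of all the triples. The supports are disjoint and $\sum_jB_j\le1$, so $P\in\mathcal P_s$.

Fix $n=n_j$ and $h\in\mathcal H_n(\kappa)$. By part (a), each of the first $j$ triples contributes to the bias as it would alone. The $j$th contributes $-\beta_n$, where $\beta_n=(2-a_N)\Theta_j\ge\Theta_j$. The earlier triples contribute at most
$$
(1-a_N)\sum_{i<j}2\Theta_i+1/n\le C/n
$$
in absolute value, since $2\Theta_i\le B_i$. By (A.10), $\mathbb E|\hat\gamma_h(x)|^p\le C$. So the later triples contribute at most $C\sum_{i>j}B_i\le C/n$. This proves the first claim, with $\mathcal N=\{n_j:j\ge1\}$.

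For the second claim, the right-hand side of (A.11) is now $O_{\mathbb P}(W_n\sqrt{Q_n/n}+W_n/n)=o_{\mathbb P}(\beta_n)$. Also $\sqrt n\beta_n\to\infty$ along $\mathcal N$. ∎

*Proposition 4.* Take $L=2p+2$. Use only the cells $[\epsilon c_l\chi,\ \epsilon,\ \epsilon l\delta]$, with a small fixed $\epsilon$ and $\delta\le\delta_0$. The resulting distribution lies in $\mathcal P_s$. By (A.2) and (A.3), for $h\le\eta$,
$$
\theta=\epsilon^{p+1}\delta^p,\qquad\bar\theta_n(h)=\theta\,M\big(N\epsilon(2h)^d\delta^2\big).
$$
Take $\delta=c_1(n\bar h^d)^{-1/2}$. If the constant $c_1$ is small enough, Lemma A.1 gives $|M|\le1/(2W)$ at every $h_q$. Hence $|\mathbb E\,\hat\theta_n^w|\le\theta/2$, and the bias is at least $\theta/2$ in absolute value. ∎

### A.6 Proof of Theorems 5 and 6

*Theorem 5.* Apply Lemmas A.4 and A.6 with $\varphi=t_+^p$ and $r=p$. This gives the bounds on the bias and the variance. At each $h_q$ we have $\Delta\to0$, and the weights are fixed and sum to one. Therefore
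$$
\sqrt n\big(\hat\theta_n^w-\mathbb E\,\hat\theta_n^w\big)=\frac1{\sqrt n}\sum_i\big(\ell(z_i)-\mathbb E\,\ell(z)\big)+o_{\mathbb P}(1).
$$
If $s>s^\ast$, the bias is $o(n^{-1/2})$, and the central limit theorem completes the proof. ∎

*Theorem 6.* Take a polynomial kernel of order at least $s$, and split the sample into halves. From the first half, compute the kernel estimator $\check\gamma$ with bandwidth $n^{-1/(2s+d)}$.

The set $\{\gamma:P\in\mathcal P_s\}$ is totally bounded in the supremum norm, so it contains a finite $n^{-1}$-net. Let $\tilde\gamma$ be an element of this net that is closest to $\check\gamma$ in $L^{2p}([0,1]^d)$. By the triangle inequality and (A.10),
$$
\mathbb E\int|\tilde\gamma-\gamma|^{2p}\le Cn^{-2ps/(2s+d)}.
$$
Define
$$
\varphi(x,t)=\sum_{j=0}^{p-1}\binom pj\,\tilde\gamma(x)_+^{\,p-j}\,\big(t-\tilde\gamma(x)\big)^j .
$$
Taylor's formula gives $|\theta^\varphi-\theta|\le\int|\tilde\gamma-\gamma|^p$. Hence
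$$
\mathbb E|\theta^\varphi-\theta|^2\le Cn^{-2ps/(2s+d)}\le C/n,
$$
because $p\ge3$ and $s>d/4$.

Given the first half of the sample, $\varphi$ is a polynomial in $t$. Its functions $\alpha_j$ are polynomials in $\mu$, $\gamma$, $\tilde\gamma$ and $\tilde\gamma_+$. It is therefore $r$-regular for every $r\ge p$, with a nonrandom constant.

Since $2s/d>1/2$, we can fix $r\ge p$ with $2sr/(4s+rd)\ge1/2$. Let $\check\theta_n$ be the weighted estimator of Lemma A.6 for this $\varphi$ and $r$, computed from the second half. By Lemmas A.4 and A.6, its conditional mean squared error about $\theta^\varphi$ is at most $C/n$. This completes the proof. ∎
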